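\documentclass[conference]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Fqn}{\mathbb{F}_q^n}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}

\title{Short proofs for labeled-poset-block metrics:\\ isometries and the MacWilliams identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short, self-contained proofs of the two main results of Machado and Firer on labeled-poset-block metrics over a finite field, with positive labels and nonempty blocks. The group of linear isometries is obtained by picking a nonzero term in the determinant of an isometry and summing $n$ inequalities. For hierarchical posets, the equivalence of the MacWilliams identity and the unique decomposition property is obtained from one character sum and one pole. The determinant argument also describes the linear isometries of every weight which respects support, provided the field has more than two elements.
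\end{abstract}

\section{Introduction}

Minimum distance decoding is of most use when the distance comes from a weight, so that syndromes are available, and when the weight never decreases as the set of wrong positions grows. Poset metrics \cite{BGL}, combinatorial metrics \cite{Gab}, poset-block metrics \cite{APF} and digraph metrics \cite{EFM} all have these two properties. Machado and Firer \cite{MF} studied such weights in general, and introduced the \emph{labeled-poset-block metrics}, which also include the weighted poset metrics of \cite{HKP}. Their two main results on this family are the following.

\textbf{R1} \textit{\underline{Isometries}} \cite[Theorem 3]{MF}: the group of linear isometries is the semi-direct product of a group of block-triangular maps and the automorphism group of the labeled block poset.

\textbf{R2} \textit{\underline{Duality}} \cite[Theorem 5]{MF}: when the poset is hierarchical, a MacWilliams identity exists exactly when the unique decomposition property holds.

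Both are stated without proof in the preprint \cite{MF}, whose numbering we use; a journal version is \cite{MFj}. Special cases of R1 are in \cite{PFKH,APF,EFM}, and special cases of R2 are in \cite{KO,PF,EFM}. The shortest complete proofs known to us are due to Xu, Kan and Han \cite{XKHi,XKHr}, and these are our points of comparison.

The proof of R1 in \cite[Section 3]{XKHi}, which works over modules, has several stages. It shows that isometries preserve the vectors whose support generates a principal ideal, and it expresses inclusion in such an ideal through weights. From this it builds a map on the poset, which is then checked to be well defined and an automorphism. Over a field none of these stages is needed. Any nonzero term of the determinant already supplies a permutation of the coordinates, and one summation shows that the remaining factor is triangular.

The proof of R2 in \cite{XKHr} computes the Krawtchouk coefficients of each ideal of an arbitrary poset, sums them level by level in the hierarchical case, and concludes through the theory of reflexive partitions. We keep the classical character sum, but we never compute the part of it that is common to all vectors of a given level. What remains is a product of simple fractions, and a single pole shows that the product determines its factors.

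In Section \ref{sec:S} we define the triangular maps of a weight which respects support. There we also prove, for $q>2$, the general description of isometries in \cite[Theorem 1]{MF}, whose wording needs the correction explained in Remark \ref{rem:reading}. In Section \ref{sec:iso} we prove R1 for every $q$, using only Section \ref{sec:dom}. In Section \ref{sec:mac}, which is independent of the results on isometries, we prove R2. The canonical decomposition of \cite[Theorem 4]{MF} is neither used nor reproved.

\section{Weights which respect support}\label{sec:S}

Let $e_1,\dots,e_n$ be the standard basis of $\Fqn$ and $[n]=\{1,\dots,n\}$. We write $T_{ba}$ for the $b$-th coordinate of $T(e_a)$.

\begin{definition}
An \emph{$S$-weight} is a map $\wt:\Fqn\to\mathbb{Z}_{\geq0}$, vanishing only at $0$, such that $\supp(u)\subseteq\supp(v)$ implies $\wt(u)\leq\wt(v)$.
\end{definition}

For $A\subseteq[n]$, let $\wt(A)$ be the common weight of the vectors with support $A$. A linear map preserving $\wt$ is injective, so these maps form a group $GL(\wt)$, the group of \emph{linear isometries}.

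\subsection{Domination}\label{sec:dom}

\begin{definition}
A coordinate $a$ \emph{dominates} $b$, written $b\preceq a$, if $\wt(A\cup\{b\})=\wt(A)$ for every set $A$ containing $a$. We denote by $\cN$ the set of invertible linear maps $F$ such that $F_{ba}\neq0$ implies $b\preceq a$.
\end{definition}

Domination is reflexive. It is also transitive: if $c\preceq b\preceq a\in A$, then $\wt(A)=\wt(A\cup\{b,c\})$, and $\wt(A\cup\{c\})$ lies between these two numbers. Mutual domination therefore splits $[n]$ into \emph{classes}.

For a permutation $\sigma$ of $[n]$, put $T_\sigma(e_a)=e_{\sigma(a)}$. Let $Aut(\wt)$ be the group of those $T_\sigma$ which are isometries. Let $\cA$ consist of the $T_\sigma\in Aut(\wt)$ such that $\sigma$ is increasing on each class.

\begin{lemma}\label{lem:easy}
The set $\cN\cdot Aut(\wt)$ is a subgroup of $GL(\wt)$, and it is the semi-direct product $\cN\rtimes\cA$.
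\end{lemma}
\begin{IEEEproof}
By transitivity $\cN$ is closed under composition, and being finite it is a group. For $F\in\cN$, every coordinate in $\supp(F(x))$ is dominated by one in $\supp(x)$, so $\wt(F(x))\leq\wt(x)$. The same holds for $F^{-1}$, hence $F$ is an isometry.\footnote{This step is as in \cite[Proposition 6]{PMF}.}

Domination is defined by the weight alone. So if $T_\sigma\in Aut(\wt)$, then $\sigma$ preserves $\preceq$ and permutes the classes, and $T_\sigma$ normalizes $\cN$. It follows that $\cA$ is a group. Moreover $T_\sigma$ differs from an element of $\cA$ by a permutation inside the classes, which lies in $\cN$. Finally, if $T_\sigma\in\cN\cap\cA$, then $\sigma(a)\preceq a$ for all $a$. Going round the cycles of $\sigma$, we see that it maps each class to itself. Being increasing there, it is the identity.
\end{IEEEproof}

The real question is whether there are any other isometries. Our only tool is the following standard notion.

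\begin{definition}
A \emph{transversal} of $T$ is a permutation $\sigma$ such that $T_{\sigma(a)a}\neq0$ for every $a\in[n]$.
\end{definition}

An invertible map has a transversal, because the expansion of its determinant has a nonzero term.

\subsection{Linear isometries for $q>2$}

The next proof plays an entry of $T$ against an entry of $T^{-1}$, as is done for digraph metrics in \cite[Lemma 11]{EFM}.

\begin{theorem}\label{thm:general}
Let $\wt$ be an $S$-weight on $\Fqn$ with $q>2$. If $\sigma$ is a transversal of $T\in GL(\wt)$, then $T_\sigma\in Aut(\wt)$, and $T_\sigma^{-1}T$ is an element of $\cN$ with nonzero diagonal entries. In particular, $GL(\wt)=\cN\rtimes\cA$.
\end{theorem}
\begin{IEEEproof}
We show that $F=T^{-1}T_\sigma$ lies in $\cN$. Fix $a$, put $v=F(e_a)$, and take $b\in\supp(v)$ and a set $A$ with $a\in A$, $b\notin A$. There is a vector $x$, vanishing outside $A$, such that
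\[
x_j\neq -v_j\ \text{ for all } j\in A,\qquad T(x)_{\sigma(a)}\neq0 .
\]
Indeed, choose $x_a$ last: since $T_{\sigma(a)a}\neq0$, at most two of its $q$ values are forbidden. The support of $x+v$ contains $A\cup\{b\}$, while the support of $T(x+v)=T(x)+e_{\sigma(a)}$ is contained in that of $T(x)$. Hence
\begin{align*}
\wt(A\cup\{b\})&\leq\wt(x+v)=\wt(T(x+v))\\
&\leq\wt(T(x))=\wt(x)\leq\wt(A).
\end{align*}
Thus $b\preceq a$ and $F\in\cN$. By Lemma \ref{lem:easy}, $T_\sigma=TF$ is an isometry and $T_\sigma^{-1}T=F^{-1}\in\cN$. The diagonal entries of this map are the $T_{\sigma(a)a}$. The last claim also follows from Lemma \ref{lem:easy}.
\end{IEEEproof}

\begin{remark}\label{rem:reading}
In \cite{MF} domination is phrased through trails of zero cost in a weighted cube, which we read as the relation $\preceq$. Theorem 1 there asserts $GL(\wt)=Aut(\wt)\ltimes N$ for $q>2$, where the maps in $N$ respect domination and have nonzero diagonal. These maps must be required to be invertible, and even then they need not form a group. For the weight on $\F_q^2$ that equals $1$ on all nonzero vectors, $N$ contains both factors of
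\[
\begin{pmatrix}1&1\\0&1\end{pmatrix}
\begin{pmatrix}1&0\\-1&1\end{pmatrix}=
\begin{pmatrix}0&1\\-1&1\end{pmatrix},
\]
but not their product. Theorem \ref{thm:general} gives both the equality of sets $GL(\wt)=Aut(\wt)\cdot N$ and a true semi-direct product.
\end{remark}

\begin{example}
The hypothesis $q>2$ is needed. On $\F_2^3$, give weight $2$ to $111$ and weight $1$ to the other nonzero vectors. No coordinate dominates another, so $\cN$ is trivial. Yet $x\mapsto(x_1+x_2+x_3,x_2,x_3)$ is an isometry which is not a permutation.
\end{example}

\begin{remark}
The representation by conditional sums in \cite[Theorem 2]{MF} is immediate if all conditions respecting support are allowed, as in \cite[Remark 1]{MF}. Start from the combinatorial weight $w$ of the covering $\{[n]\}$, which is $1$ on nonzero vectors. For $k=2,\dots,\wt([n])$, add $w(u)$ under the condition $\wt(u)\geq k$. The result is $\wt$.
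\end{remark}

\section{Labeled-poset-block metrics}

Let $P=([m],\preceq_P)$ be a poset. For $S\subseteq[m]$, the \emph{ideal} $\langle S\rangle_P$ consists of the elements that are below or equal to some element of $S$. The \emph{height} of $i$ is the largest size of a chain with top element $i$, and the \emph{level} $\Gamma_r$ is the set of elements of height $r$. The poset is \emph{hierarchical} if each element of a level is below each element of every higher level.

Let $\pi:[n]\to[m]$ be onto, with \emph{blocks} $\pi^{-1}(i)$ of size $k_i$. Write $u=(u_1,\dots,u_m)$ with $u_i\in\F_q^{k_i}$, and $\supp_\pi(u)=\{i:u_i\neq0\}$. Let $L$ assign a positive integer \emph{label} to each $i\in[m]$, and put $L(S)=\sum_{i\in S}L(i)$. The \emph{$(P,\pi,L)$-weight} is the $S$-weight
\[
\wt(u)=L\big(\langle\supp_\pi(u)\rangle_P\big).
\]
In this section $q$ is any prime power.

\subsection{$(P,\pi,L)$-linear isometries}\label{sec:iso}

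\begin{definition}
The group $Aut(P,\pi,L)$ consists of the automorphisms $\phi$ of $P$ with $k_{\phi(i)}=k_i$ and $L(\phi(i))=L(i)$ for all $i$. Such a $\phi$ acts on $\Fqn$ by $T_\phi(e_{ij})=e_{\phi(i)j}$, where $e_{i1},\dots,e_{ik_i}$ are the basis vectors of the $i$-th block in increasing order.
\end{definition}

We first check that the groups of Section \ref{sec:dom} are the ones that appear in \cite[Theorem 3]{MF}.

\begin{lemma}\label{lem:identify}
For the $(P,\pi,L)$-weight, $\cN$ is the group of invertible maps which send each block $i$ into the span of the blocks $j\preceq_P i$, and $\cA=\{T_\phi:\phi\in Aut(P,\pi,L)\}$.
\end{lemma}
\begin{IEEEproof}
If $\pi(b)\preceq_P\pi(a)$, then clearly $b\preceq a$. The converse follows by taking $A=\{a\}$, since labels are positive. This identifies $\cN$ and shows that the classes are the blocks. Each $T_\phi$ is clearly in $\cA$. Conversely, an element of $\cA$ preserves $\preceq$, so it has the form $e_{ij}\mapsto e_{\phi(i)j}$ for an automorphism $\phi$ of $P$ that preserves block sizes. As it is an isometry, $L(\langle\phi(i)\rangle_P)=L(\langle i\rangle_P)$ for all $i$. Induction on the height gives $L(\phi(i))=L(i)$.
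\end{IEEEproof}

\begin{theorem}\label{thm:iso}
Each linear isometry of the $(P,\pi,L)$-weight equals $F\circ T_\phi$ for exactly one pair $F\in\cN$, $\phi\in Aut(P,\pi,L)$, and $GL(\wt)=\cN\rtimes\cA$.
\end{theorem}
\begin{IEEEproof}
Let $\sigma$ be a transversal of an isometry $T$. Since $\sigma(a)\in\supp(T(e_a))$, we have
\[
\wt(e_{\sigma(a)})\leq\wt(T(e_a))=\wt(e_a)\qquad(a\in[n]).
\]
The two ends have the same sum over $a$, so equality holds for every $a$. Thus the ideal generated by $\supp_\pi(T(e_a))$ contains $\langle\pi(\sigma(a))\rangle_P$ and has the same total label, so the two ideals coincide. Therefore $F=TT_\sigma^{-1}$, which sends $e_{\sigma(a)}$ to $T(e_a)$, lies in $\cN$. Then $T_\sigma=F^{-1}T$ is an isometry, so $T\in\cN\cdot Aut(\wt)$. Lemmas \ref{lem:easy} and \ref{lem:identify} finish the proof, as $T_\phi$ determines $\phi$.
\end{IEEEproof}

\subsection{The MacWilliams identity for hierarchical posets}\label{sec:mac}

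Let $\wt^\perp$ be the weight obtained by reversing the order of $P$ and keeping $\pi$ and $L$. For a linear code $\cC$ with dual $\cC^\perp$, put\footnote{The enumerator in \cite{MF} is written with exponents up to $n$. Weights may exceed $n$, and we count all codewords.}
\[
W_\cC=\sum_{u\in\cC}X^{\wt(u)},\qquad
W^\perp_{\cC^\perp}=\sum_{v\in\cC^\perp}X^{\wt^\perp(v)}.
\]

\begin{definition}
The weight \emph{admits a MacWilliams identity} if $W_\cC$ determines $W^\perp_{\cC^\perp}$ for linear codes $\cC\subseteq\Fqn$.
\end{definition}

\begin{definition}
The \emph{type} of $S\subseteq[m]$ is the multiset of pairs $(L(i),k_i)$, $i\in S$. The \emph{unique decomposition property} holds if any two subsets $S,S'$ of one level with $L(S)=L(S')$ have the same type.
\end{definition}

Fix a nontrivial additive character $\chi$ of $\F_q$. Recall that the sum of $\chi(u\cdot v)$ over the vectors $u$ of a subspace $U$ is $|U|$ if $v\in U^\perp$, and $0$ otherwise. Put
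\[
G_u=\sum_{v\in\Fqn}\chi(u\cdot v)X^{\wt^\perp(v)},\qquad
f_{\ell,k}=\frac{1-X^\ell}{1+(q^k-1)X^\ell}.
\]

The first lemma is a known reduction to one-dimensional codes; see \cite[Theorem 2.1]{XKHr}, where the idea is credited to Choi, Hyun, Kim and Oh. The other two replace \cite[Propositions 3.2 and 3.3]{XKHr}. The criterion they yield is the one found there, and we claim only a shorter derivation.

\begin{lemma}\label{lem:lines}
The weight admits a MacWilliams identity if, and only if, $G_u$ depends only on $\wt(u)$.
\end{lemma}
\begin{IEEEproof}
Summing over $u$ first gives
\[
\sum_{u\in\cC}G_u=|\cC|\,W^\perp_{\cC^\perp},
\]
which proves the ``if'' part. Conversely, $G_{\lambda u}=G_u$ for $\lambda\neq0$, by rescaling $v$. So for the line $\cC$ spanned by $u\neq0$ we have $W_\cC=1+(q-1)X^{\wt(u)}$ and $qW^\perp_{\cC^\perp}=G_0+(q-1)G_u$. Hence, under a MacWilliams identity, $\wt(u)$ determines $G_u$.
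\end{IEEEproof}

For $u\neq0$, let $r(u)$ be the highest level met by $\supp_\pi(u)$, and let $S(u)=\supp_\pi(u)\cap\Gamma_{r(u)}$.

\begin{lemma}\label{lem:sum}
Let $P$ be hierarchical. For each level $r$ there are polynomials $A_r$ and $B_r\neq0$ such that
\[
G_u=A_r+B_r\prod_{i\in S(u)}f_{L(i),k_i}\quad\text{whenever } r(u)=r.
\]
\end{lemma}
\begin{IEEEproof}
Split vectors as $v=(v^-,v^0,v^+)$, the parts below, on and above level $r$. Thus $u^0\neq0$ and $u^+=0$.

If $v^-\neq0$, then $\wt^\perp(v)$ does not depend on $v^0$, so these terms of $G_u$ cancel on summing over $v^0$. The terms with $v^-=0$ and $v^0=0$ do not depend on $u$. In the remaining terms $u\cdot v=u^0\cdot v^0$ and $\wt^\perp(v)=s+L(\supp_\pi(v^0))$, where $s$ is the total label above level $r$. If $M$ is the number of choices of $v^+$, we get
\[
G_u=A_r+MX^s\sum_{v^0}\chi(u^0\cdot v^0)X^{L(\supp_\pi(v^0))},
\]
where the sum includes $v^0=0$ and $A_r$ does not depend on $u$. This sum factors over the blocks $i\in\Gamma_r$. The factor is $1-X^{L(i)}$ if $u_i\neq0$, and $1+(q^{k_i}-1)X^{L(i)}$ if $u_i=0$. Take $B_r=MX^s\prod_{i\in\Gamma_r}\big(1+(q^{k_i}-1)X^{L(i)}\big)$.
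\end{IEEEproof}

\begin{lemma}\label{lem:pole}
The product $\prod_{i\in S}f_{L(i),k_i}$ determines the type of $S$.
\end{lemma}
\begin{IEEEproof}
Suppose that two different types give the same product. Cancel common factors, and among those left choose $f_{\ell,k}$ with $\ell$ largest. It occurs on one side only. Let $z$ be the complex number of argument $180^\circ/\ell$ with $z^\ell=-1/(q^k-1)$. Then $f_{\ell,k}$ has a pole at $z$. Every other remaining $f_{\ell',k'}$ is finite and nonzero at $z$: if $\ell'<\ell$, then $z^{\ell'}$ is not real, and if $\ell'=\ell$, then $z^{\ell'}$ is negative and $k'\neq k$. So exactly one side has a pole at $z$, a contradiction.
\end{IEEEproof}

\begin{theorem}\label{thm:mac}
For a hierarchical poset $P$, the unique decomposition property is necessary and sufficient for the $(P,\pi,L)$-weight to admit a MacWilliams identity.
\end{theorem}
\begin{IEEEproof}
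For $u\neq0$ and $r=r(u)$ we have
\[
\wt(u)=L(\Gamma_1\cup\dots\cup\Gamma_{r-1})+L(S(u)),
\]
with $0<L(S(u))\leq L(\Gamma_r)$. So nonzero vectors $u,u'$ have equal weight exactly when $r(u)=r(u')$ and $L(S(u))=L(S(u'))$. For such a pair, Lemmas \ref{lem:sum} and \ref{lem:pole} show that $G_u=G_{u'}$ exactly when $S(u)$ and $S(u')$ have the same type. Every nonempty subset of a level is some $S(u)$, and only the empty set has total label $0$. Hence the condition of Lemma \ref{lem:lines} is the unique decomposition property.
\end{IEEEproof}

\end{document}
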